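\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Gaussian Concentration Yields a Short Proof of\\ Uniform Kernel Convergence in Overparameterized ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

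\begin{document}
\maketitle

\begin{abstract}
The kernel theory of generalization for wide residual networks (ResNets) rests on one approximation theorem: the empirical tangent kernel stays close to its infinite-width limit at all inputs and all training times. Yu, Chen, Lai, Li and Tian proved this with error $O(m^{-1/12}\sqrt{\log m})$ at polynomially large width $m$. We give a short proof that assumes no earlier result on neural networks. A second-moment computation shows that, for one pair of inputs, at least half of all initializations are good. By Gaussian concentration, all but exponentially few initializations lie near a good one. A single deterministic perturbation lemma then provides the high-probability bound, the uniformity in the inputs and the uniformity in time. For fixed data, the same argument gives error $O(m^{-1/6}(\log m)^{2/3})$. We also recover their conclusions on residual branch scaling, and extend the degeneration of the deep kernel to every scaling $L^{-\gamma}$ with $0\le\gamma<1/2$.
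\end{abstract}

\section{Introduction}

Skip connections make very deep networks trainable \citep{he2016}, and the weight $\alpha$ given to the residual branch affects what such networks can learn. \citet{yu2026} made this precise for wide ResNets of depth $L$. If $\alpha$ is constant, the Residual Neural Tangent Kernel (RNTK) degenerates as $L$ grows. If $\alpha=L^{-\gamma}$ with $\gamma\in(1/2,1]$, early stopping attains the minimax rate.

Both conclusions are first obtained for a kernel. They pass to networks through the central theorem of that paper, which says that the empirical RNTK converges to the RNTK uniformly over inputs and over the whole of training. Its proof takes more than twenty auxiliary statements. It imports an exponential concentration theorem for the kernel at initialization from \citet{huang2020} and an estimate on activation patterns from \citet{allenzhu2019}. It then runs two chains of probabilistic perturbation lemmas, one for moving the weights and one for moving the input as well.

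The union bound over inputs requires every estimate in such a proof to hold with very high probability. We observe that this strength can be obtained at the end, in one step. To handle training, one must show anyway that the kernel is stable under small changes of the weights. Under a Gaussian measure, a stable property that holds with probability $1/2$ holds approximately with probability exponentially close to one.

\subsection{Main Content and Contributions}

\begin{enumerate}
\item \emph{A Short Proof of Uniform Convergence.} We prove Theorem 2.1 of \citet{yu2026} in its complete form, with polynomial width, from two lemmas. The first treats one pair of inputs with probability $1/2$. The second is deterministic. The only outside results are three standard facts about Gaussian variables. In particular, convergence at initialization is proved here.
\item \emph{Consequences for Branch Scaling.} We recover the approximation of the excess risk and the large-depth results of that paper. One estimate replaces its separate arguments for constant $\alpha$ and for $\alpha=L^{-1/4}$, and applies whenever $L\alpha^2/(1+\alpha^2)\to\infty$.
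\end{enumerate}

\subsection{Organization of the Paper}

Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and notation. Section~\ref{sec:uniform} defines the model and states the main theorem, Section~\ref{sec:scaling} states the results on scaling, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendices~\ref{app:depth} and~\ref{app:other} prove the remaining statements.

\subsection{Related Works}\label{sec:related}

\paragraph{The Kernel at Initialization}
\citet{jacot2018} derived the tangent kernel by a forward induction in which the widths tend to infinity one after another. Simultaneous limits and finite-width bounds were obtained by \citet{arora2019}, \citet{yang2020} and \citet{terjek2025b}, among others. \citet{huang2020} treat the present architecture for $\alpha=L^{-\gamma}$ with $\gamma\in[1/2,1]$. Our Lemma~\ref{lem:init} runs the forward induction at finite width. It separates the ReLU gates from the weights by replacing a Gaussian quadratic form with a trace, a step that also appears in \citet[Appendix G]{fan2020}.

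\paragraph{Uniform Convergence}
Uniformity in input and time was established by \citet{lai2023a} for two-layer networks, by \citet{li2024} for deep fully connected networks, and by \citet{lai2023b} and \citet{yu2026} for ResNets. These are the closest works, and we keep their use of a net of inputs and their passage from kernels to risks. For fully connected networks at initialization, \citet{xu2024} obtain a uniform rate of order $m^{-1/6}$ by counting activation patterns. \citet{zhou2026} obtain polynomial dependence on depth under an initialization for which only the last hidden layer contributes to the kernel.

Our count of changed gates is the one used by \citet{allenzhu2019}, and our bound on the length of the training path follows \citet{oymak2019}. Enlarging a set of measure $1/2$ is the classical use of concentration of measure \citep{ledoux2001}. What we have not seen before is its use to let the perturbation lemma for training replace the tail estimates for the kernel.

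\paragraph{Kernels at Large Depth}
\citet{huang2020} proved an off-diagonal limit of $1/4$ for feedforward networks, and \citet{hayou2019} obtained the rate $\log L/L$ for feedforward and unscaled residual networks. For multilayer perceptrons, \citet{terjek2025a} compare the kernel with the reciprocal of the distance between normalized activations. Appendix~\ref{app:depth} uses that same comparison, with a short error estimate that is uniform in $\alpha$. Convergence to the one-block kernel is due to \citet{huang2020} for $\gamma=1$ and to \citet{belfer2024} for $\gamma\in(1/2,1]$.

\subsection{Notations and Settings}\label{sec:notation}

\paragraph{Data and Risk}
Let $\cX\subset\R^d$ be compact. The data are distinct inputs $X=(x_1,\dots,x_n)$ in $\cX$ and responses $y\in\R^n$. Given a probability measure $\mu$ on $\cX$ and a continuous target $f_*$, the excess risk of $f$ is $\cE(f)=\int(f-f_*)^2\,d\mu$.

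\paragraph{Other Notations}
We put $\bar x=(x,1)\in\R^{d+1}$ and $\sigma(s)=\max\{s,0\}$. The symbol $\norm\cdot$ is the operator norm of a matrix and the Euclidean norm of a vector. A tuple of weights or gradients is regarded as one long vector. The Frobenius norm is $\norm\cdot_F$, and $\ntr B=m^{-1}\tr B$ for $B\in\R^{m\times m}$. Unless stated otherwise, constants $C$ depend only on $L$, $\alpha$ and $\cX$ (including $d$), and may change from line to line.

\section{Uniform Convergence of the ResNet Kernel}\label{sec:uniform}

\subsection{Review of ResNet and RNTK}

\paragraph{Network and Initialization}
Fix $L\ge1$ and $\alpha>0$. The network of width $m$ is
\[
h_0=\tfrac1{\sqrt m}\mathbf A\bar x,\qquad
h_\ell=h_{\ell-1}+\tfrac{\alpha}{\sqrt m}\mathbf V_\ell\,
\sigma\Big(\sqrt{\tfrac2m}\,\mathbf W_\ell h_{\ell-1}\Big),\qquad
f=\mathbf v^\top h_L .
\]
Here $\mathbf A\in\R^{m\times(d+1)}$, $\mathbf v\in\R^m$ and $\mathbf W_\ell,\mathbf V_\ell\in\R^{m\times m}$ start with independent $\cN(0,1)$ entries. Only the $\mathbf W_\ell$ and $\mathbf V_\ell$ are trained. As in \citet{yu2026}, the predictor is the mirrored network $F=(f^{(1)}-f^{(2)})/\sqrt2$, whose two copies have the same initial weights. Thus $F$ vanishes at initialization. The trainable weights of both copies form the vector $\theta$.

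\paragraph{Training}
Let $e_t=F_t(X)-y$. A gradient flow is a locally absolutely continuous path with
\[
\dot\theta_t=-\frac1n\sum_{i=1}^n e_{t,i}\,\nabla_\theta F_t(x_i)\qquad\text{for almost every }t\ge0 .
\]
Gradients are computed by backpropagation, with any value in $[0,1]$ for $\sigma'(0)$. Our bounds hold for all such paths simultaneously. The chain rule is valid along them, because an absolutely continuous function has derivative zero almost everywhere on its zero set. Hence
\begin{equation}\label{eq:flow}
\dot F_t(x)=-\tfrac1n\,r^m_t(x,X)\,e_t,\qquad
r^m_t(x,x')=\ip{\nabla_\theta F_t(x)}{\nabla_\theta F_t(x')},
\end{equation}
where $r^m_t$ is the empirical RNTK.

\paragraph{The RNTK and Kernel Regression}
For $u\in[-1,1]$, let
\[
\kappa_0(u)=1-\frac{\arccos u}\pi,\qquad
\kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi,\qquad
\psi(u)=\kappa_1(u)+u\kappa_0(u).
\]
Starting from $u_0=\ip{\bar x}{\bar x'}/(\norm{\bar x}\norm{\bar x'})$ and $r^{(0)}=0$, define
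\begin{equation}\label{eq:rntk}
\begin{aligned}
u_\ell&=\frac{u_{\ell-1}+\alpha^2\kappa_1(u_{\ell-1})}{1+\alpha^2},\\
r^{(\ell)}&=\big(1+\alpha^2\kappa_0(u_{\ell-1})\big)r^{(\ell-1)}
+\alpha^2(1+\alpha^2)^{\ell-1}\norm{\bar x}\norm{\bar x'}\,\psi(u_{\ell-1}).
\end{aligned}
\end{equation}
The RNTK is $r=r^{(L)}$. Unrolling the recursion gives the sum used by \citet{yu2026}. Since $\kappa_1'=\kappa_0$ is bounded and $\frac12$-H\"older, each $u_\ell$ is Lipschitz on $\cX^2$ and $r$ is $\frac12$-H\"older there.

Write $\Gamma=r(X,X)$ and $\lambda_0=\lambda_{\min}(\Gamma)$. We have $\lambda_0>0$, as recalled in Appendix~\ref{app:pd}. Replacing $r^m_t$ by $r$ in \eqref{eq:flow} gives the kernel regressor
\begin{equation}\label{eq:regressor}
\hat f_t(x)=\frac1n\,r(x,X)\int_0^t e^{-s\Gamma/n}y\,ds .
\end{equation}

\subsection{The Empirical RNTK Converges Uniformly}

\begin{theorem}\label{thm:main}
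There are constants $C,C'$ with the following property. Let $\delta\in(0,1)$, $m\ge C$, $\rho\in(0,1]$ and $\varepsilon=C\rho^{1/3}\sqrt{\log m}$. If
\begin{equation}\label{eq:conditions}
m\rho^2\ge2\log(Cm^d/\delta),\qquad m\rho^2>2\norm y^2/\lambda_0,\qquad 2n\varepsilon\le\lambda_0,
\end{equation}
then, with probability at least $1-\delta$ over the initialization,
\[
\sup_{t\ge0}\ \sup_{x,x'\in\cX}|r^m_t(x,x')-r(x,x')|\le\varepsilon .
\]
In particular, this holds with $\varepsilon=Cm^{-1/12}\sqrt{\log m}$ whenever
\begin{equation}\label{eq:width}
m\ge C'\big[1+\log^2(1/\delta)+\norm y^4\lambda_0^{-2}+(n/\lambda_0)^{13}\big].
\end{equation}
\end{theorem}

The last assertion is the complete form of Theorem 2.1 of \citet{yu2026}. For fixed data and $\delta$, the choice $\rho^2=(2d+1)m^{-1}\log m$ is admissible for large $m$, and gives the smaller error $O(m^{-1/6}(\log m)^{2/3})$.

\begin{corollary}\label{cor:risk}
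Let $\epsilon>0$ and $\delta\in(0,1)$. If $m$ exceeds a polynomial in $n$, $\lambda_0^{-1}$, $\norm y$, $\norm{f_*}_\infty$, $\log(1/\delta)$ and $1/\epsilon$, then $\sup_{t\ge0}|\cE(F_t)-\cE(\hat f_t)|\le\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\section{Consequences for Residual Branch Scaling}\label{sec:scaling}

In this section $\cX=\mathbb S^{d-1}$ with $d\ge2$, and $\mu$ is uniform. The inputs are independent samples from $\mu$, and $y_i$ is $f_*(x_i)$ plus independent centered Gaussian noise of fixed variance. Put
\[
Z_L=4L\alpha^2(1+\alpha^2)^{L-1},\qquad
\bar r^{(L)}=r^{(L)}/Z_L,\qquad
\Lambda=\frac{L\alpha^2}{1+\alpha^2}.
\]
The one-block kernel $\bar r^{(1)}=\psi(u_0)/2$ does not depend on $\alpha$.

\begin{theorem}\label{thm:depth}
For all $L\ge1$ and $\alpha>0$ we have $\bar r^{(L)}(x,x)=1$. For $x\ne x'$, with an absolute constant $C$,
\begin{align}
\big|\bar r^{(L)}(x,x')-\tfrac14\big|&\le\frac C\Lambda\Big(\frac1{\norm{x-x'}}+\log(1+\Lambda)\Big),\label{eq:slow}\\
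\big|\bar r^{(L)}(x,x')-\bar r^{(1)}(x,x')\big|&\le C\Lambda.\label{eq:fast}
\end{align}
\end{theorem}

\subsection{Slowly Decaying Scaling Factors Prevent Learning}

For constant $\alpha$, the error in \eqref{eq:slow} is $O(\log L/L)$. For $\alpha=L^{-\gamma}$ with $0\le\gamma<1/2$, it is $O(L^{2\gamma-1}\log L)$. This contains the bounds of \citet{yu2026}, which are $O(\operatorname{polylog}L/L)$ for constant $\alpha$ and $O(1/\operatorname{polylog}L)$ for $\gamma=1/4$.

\begin{corollary}\label{cor:slow}
Let $\hat f^\infty_t$ be the regressor for the limiting kernel $\frac14+\frac34\mathbf 1\{x=x'\}$, and let $\bar y$ be the mean response. For every $t\ge0$,
\[
\operatorname{Var}_\mu(f_*)\le\cE(\hat f_t^\infty)\le(\norm{f_*}_\infty+|\bar y|)^2 .
\]
Thus, unless $f_*$ is constant, the excess risk is almost surely $\Theta(1)$ as $n\to\infty$.
\end{corollary}

\subsection{Rapidly Decaying Scaling Factors Give the Minimax Rate}

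Let $(\lambda_j,\phi_j)_{j\ge1}$ be the eigenpairs of $\bar r^{(1)}$ in $L^2(\mu)$. The source condition of order $s>0$ and radius $R$ requires $f_*=\sum_jf_j\phi_j$ with $\sum_jf_j^2\lambda_j^{-s}\le R^2$.

\begin{corollary}\label{cor:fast}
Assume the source condition. Let $\alpha=L^{-\gamma}$ with $\gamma>1/2$, let $\delta\in(0,1)$, and set $t_*=Z_L^{-1}n^{d/((s+1)d-1)}$. If $n$, then $L$, then $m$ are taken sufficiently large, then with probability at least $1-\delta$,
\[
\cE(F_{t_*})\le C\,n^{-\frac{sd}{(s+1)d-1}}\log^2(6/\delta),
\]
where $C$ does not depend on $n$, $\delta$, $L$ or $m$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion}
Uniform convergence involves three displacements: from a good weight vector to the actual initialization, from the initialization to the trained weights, and from a net point to an arbitrary input. All three are small in Euclidean norm, so one perturbation lemma controls them together. The random network itself has to be understood only at one pair of inputs, and only with probability $1/2$.

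\paragraph{Limitations}
Like \citet{yu2026}, we fix the depth before taking the width large, and we do not track how the constants of Theorem~\ref{thm:main} depend on $L$. We do not claim that the exponent $1/6$ is optimal. Corollary~\ref{cor:fast} uses the same two results on kernel regression as their proof does, and we have not simplified those results.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Restatement of Settings and Standard Facts}

\paragraph{Normalized Weights}
Divide all weights of one copy of the network by $\sqrt m$, and call the result $w=(A,v,(W_\ell,V_\ell)_\ell)$. At initialization, $w\sim\cN(0,I/m)$. With $c=\sqrt2\alpha$ and the gate matrices $D_\ell=\operatorname{diag}\sigma'(g_\ell)$, the forward and backward passes are
\begin{equation}\label{eq:passes}
\begin{gathered}
h_0=A\bar x,\qquad g_\ell=W_\ell h_{\ell-1},\qquad p_\ell=\sigma(g_\ell),\qquad h_\ell=h_{\ell-1}+cV_\ell p_\ell,\\
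b_L=v,\qquad q_\ell=D_\ell V_\ell^\top b_\ell,\qquad b_{\ell-1}=b_\ell+cW_\ell^\top q_\ell .
\end{gathered}
\end{equation}
Thus $b_{\ell-1}=J_\ell^\top b_\ell$, where $J_\ell=I+cV_\ell D_\ell W_\ell$. The gradient of $f$ in the original trainable weights, and its kernel, are
\[
\Phi_w(x)=c\,\big(q_\ell h_{\ell-1}^\top,\ b_\ell p_\ell^\top\big)_{\ell=1}^L,\qquad
K_w(x,x')=\ip{\Phi_w(x)}{\Phi_w(x')}.
\]
The empirical RNTK $r^m_t$ is the average of the kernels $K$ of the two copies at time $t$.

\paragraph{Gaussian Facts}
We use three published results.
\begin{itemize}
\item[(F1)] An $m\times k$ matrix $U$ with independent $\cN(0,1/m)$ entries has $\E\norm U\le1+\sqrt{k/m}$ \citep[Theorem 5.32]{vershynin2010}.
\item[(F2)] If $\zeta\sim\cN(0,I)$ and $u$ is the cosine of the angle between nonzero vectors $h,h'$, then \citep{cho2009}
\[
2\,\E\,\sigma'(\zeta^\top h)\sigma'(\zeta^\top h')=\kappa_0(u),\qquad
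2\,\E\,\sigma(\zeta^\top h)\sigma(\zeta^\top h')=\norm h\norm{h'}\kappa_1(u).
\]
\item[(F3)] If $w\sim\cN(0,I/m)$ in any dimension and $G$ is a Borel set with $\PP(w\in G)\ge1/2$, then $\PP(\dist(w,G)\ge\rho)\le e^{-m\rho^2/2}$ for all $\rho>0$ \citep[Chapter 2]{ledoux2001}.
\end{itemize}
We also use the variance of a quadratic form. For $\zeta\sim\cN(0,I_m/m)$ and a fixed matrix $B$, diagonalizing the symmetric part of $B$ gives
\begin{equation}\label{eq:quad}
\E\,\zeta^\top B\zeta=\ntr B,\qquad
\operatorname{Var}(\zeta^\top B\zeta)\le2\norm B_F^2/m^2\le2\norm B^2/m .
\end{equation}

\paragraph{Further Notations}
We write $Y=O_P(a)$ if for every $\beta>0$ there is an $M$, depending only on $\beta,L,\alpha,\cX$, such that $\PP(|Y|>Ma)\le\beta$ for all $m\ge M$. We write $Y\approx Z$ if $Y-Z=O_P(m^{-1/2})$. By Markov's inequality, $Y=O_P(a)$ whenever a conditional expectation of $|Y|$ is $O_P(a)$.

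\subsection{Positive Definiteness of the RNTK}\label{app:pd}

We recall the usual power series argument for $\lambda_0>0$; compare \citet{jacot2018}. The functions $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$ have nonnegative, summable Taylor coefficients, and all even coefficients of $\psi$ are positive. By \eqref{eq:rntk}, $r=\norm{\bar x}\norm{\bar x'}\sum_ka_ku_0^k$ with $a_k\ge0$ for all $k$ and $a_k>0$ for even $k$. Each matrix $(u_0(x_i,x_j)^k)_{ij}$ is positive semidefinite, being a Gram matrix of tensor powers. These matrices tend to $I$ as $k\to\infty$, because no two $\bar x_i$ are proportional. Hence $\Gamma$ is positive definite.

\subsection{Initialization}

Fix $\rho\in[m^{-1/2},1]$ and put $\eta=\rho^{2/3}/\sqrt m$. For $z,z'\in\cX$ and a constant $M\ge3$, let $G(z,z')$ be the set of weights $w$ that satisfy the following for every $\ell$:
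\begin{itemize}
\item[(a)] $\norm A,\norm v,\norm{W_\ell},\norm{V_\ell}\le M$;
\item[(b)] $\#\{i:|g_{\ell,i}|\le\eta\}\le Mm\rho^{2/3}$ at each of the inputs $z,z'$;
\item[(c)] $\norm{V_\ell^\top b_\ell}_\infty\le M\sqrt{(\log m)/m}$ at each of the inputs $z,z'$;
\item[(d)] $|K_w(z,z')-r(z,z')|\le Mm^{-1/4}$.
\end{itemize}
In this definition we take $\sigma'(0)=0$, so $G(z,z')$ is a Borel set.

\begin{lemma}\label{lem:init}
There is an $M$, depending only on $L,\alpha,\cX$, such that $\PP(w\in G(z,z'))\ge1/2$ for all $m\ge M$ and all $z,z',\rho$.
\end{lemma}

\begin{proof}
The number of conditions depends only on $L$, so it suffices to prove each bound in the $O_P$ sense.

\emph{Condition (a)} follows from (F1). It implies that the vectors in \eqref{eq:passes}, the matrices $J_\ell$, and the matrices $\Theta_\ell$ and $Q$ below all have norm $O_P(1)$.

\emph{Condition (d).} Unprimed quantities are evaluated at $z$ and primed ones at $z'$. Define $\Theta_0=0$ and
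\[
\Theta_\ell=J_\ell\Theta_{\ell-1}J_\ell'^{\top}
+c^2\ip{h_{\ell-1}}{h'_{\ell-1}}V_\ell D_\ell D'_\ell V_\ell^\top
+c^2\ip{p_\ell}{p'_\ell}I .
\]
This is the matrix-valued tangent kernel of $h_\ell$, and it depends only on $A$ and the first $\ell$ blocks. The difference $b_\ell^\top\Theta_\ell b'_\ell-b_{\ell-1}^\top\Theta_{\ell-1}b'_{\ell-1}$ is exactly the contribution of block $\ell$ to $K_w(z,z')$. Summing over $\ell$ and applying \eqref{eq:quad} to $v$, we get
\begin{equation}\label{eq:trace}
K_w(z,z')=v^\top\Theta_Lv\approx\ntr\Theta_L .
\end{equation}
We compute this trace one block at a time. Fix $\ell$, write $h,h',\Theta$ for the quantities of index $\ell-1$, and drop the index $\ell$ from $W,V,D,p$. With $Q=D(W\Theta W^\top+\ip h{h'}I)D'$,
\begin{align*}
\ip{h_\ell}{h'_\ell}&=\ip h{h'}+c\ip{Vp}{h'}+c\ip h{Vp'}+c^2\ip{Vp}{Vp'},\\
\ntr\Theta_\ell&=\ntr\Theta+c\ntr(VDW\Theta)+c\ntr(\Theta W^\top D'V^\top)+c^2\ntr(VQV^\top)+c^2\ip p{p'} .
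\end{align*}

First condition on $(h,h',\Theta,W)$, which is independent of $V$. Each term linear in $V$ has the form $\tr(VB)$ with $\norm B_F=O_P(1)$. It has mean zero and variance $\norm B_F^2/m$. The quadratic terms are $c^2\tr(VBV^\top)$ with $B=pp'^\top$ or $B=Q/m$, and again $\norm B_F=O_P(1)$. By \eqref{eq:quad} applied to the $m$ rows of $V$, $\tr(VBV^\top)$ has mean $\tr B$ and variance at most $2\norm B_F^2/m$. Therefore
\[
\ip{h_\ell}{h'_\ell}\approx\ip h{h'}+c^2\ip p{p'},\qquad
\ntr\Theta_\ell\approx\ntr\Theta+c^2\ntr Q+c^2\ip p{p'} .
\]

Next condition only on $(h,h',\Theta)$, which is independent of the rows $\zeta_1,\dots,\zeta_m$ of $W$. By \eqref{eq:quad}, each $|\zeta_i^\top\Theta\zeta_i-\ntr\Theta|$ has conditional mean at most $\sqrt{2/m}\,\norm\Theta$. The gates depend on $W$, but they lie in $[0,1]$, so the triangle inequality gives
\[
\ntr Q=\frac1m\sum_iD_{ii}D'_{ii}\big(\zeta_i^\top\Theta\zeta_i+\ip h{h'}\big)
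\approx\ntr(DD')\,\big(\ntr\Theta+\ip h{h'}\big).
\]
Both $\ntr(DD')$ and $\ip p{p'}$ are sums of $m$ conditionally independent terms. Their variances are at most $1/m$ and $3\norm h^2\norm{h'}^2/m$, and (F2) gives their means. Let $\hat u_\ell$ be the cosine of the angle between $h_\ell$ and $h'_\ell$, which are almost surely nonzero. Since $c^2=2\alpha^2$, we obtain
\begin{align}
\ip{h_\ell}{h'_\ell}&\approx\norm h\norm{h'}\big(\hat u_{\ell-1}+\alpha^2\kappa_1(\hat u_{\ell-1})\big),\label{eq:gram}\\
\ntr\Theta_\ell&\approx\big(1+\alpha^2\kappa_0(\hat u_{\ell-1})\big)\ntr\Theta+\alpha^2\norm h\norm{h'}\psi(\hat u_{\ell-1}).\label{eq:theta}
\end{align}

It remains to compare these recursions with \eqref{eq:rntk}. Chebyshev's inequality gives $\ip{h_0}{h'_0}\approx\ip{\bar z}{\bar z'}$. The case $z'=z$ of \eqref{eq:gram} then yields
\begin{equation}\label{eq:norm}
\norm{h_\ell}^2\approx(1+\alpha^2)^\ell\norm{\bar z}^2\ge1 ,
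\end{equation}
and likewise at $z'$. Divide \eqref{eq:gram} by $\norm{h_\ell}\norm{h'_\ell}$. As $\kappa_1$ is Lipschitz, induction gives $\hat u_\ell\approx u_\ell$. As $\kappa_0$ and $\psi$ are $\frac12$-H\"older, induction in \eqref{eq:theta} gives $\ntr\Theta_\ell=r^{(\ell)}(z,z')+O_P(m^{-1/4})$. With \eqref{eq:trace}, this proves (d).

\emph{Condition (b).} Given $h_{\ell-1}$, each $g_{\ell,i}$ is $\cN(0,\norm{h_{\ell-1}}^2/m)$. The count in (b) therefore has conditional mean at most $m\rho^{2/3}/\norm{h_{\ell-1}}$, which is $O_P(m\rho^{2/3})$ by \eqref{eq:norm}.

\emph{Condition (c).} We have $V_\ell^\top b_\ell=Bv$, where $B=V_\ell^\top J_{\ell+1}^\top\cdots J_L^\top$ is independent of $v$ and $\norm B=O_P(1)$. Given $B$, each coordinate of $Bv$ is a centered Gaussian of variance at most $\norm B^2/m$. By a union bound, $\norm{Bv}_\infty\le2\norm B\sqrt{(\log m)/m}$ with probability at least $1-2/m$.
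\end{proof}

\subsection{Perturbation of Weights and Inputs}

The next lemma is deterministic. We fix $M$ as in Lemma~\ref{lem:init} and put $\varepsilon_0=\rho^{1/3}\sqrt{\log m}$. Note that $\rho\le\rho^{1/2}\le\varepsilon_0$ for $m\ge3$.

\begin{lemma}\label{lem:stable}
Suppose that $w$ satisfies (a), and satisfies (b) and (c) at the input $z$. If $\norm{\tilde w-w}\le2\rho$ and $x\in\cX$ has $\norm{x-z}\le\rho$, then
\[
\norm{\Phi_w(z)},\ \norm{\Phi_{\tilde w}(x)}\le C,\qquad
\norm{\Phi_{\tilde w}(x)-\Phi_w(z)}\le C\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
A tilde marks a quantity evaluated at $(\tilde w,x)$, and $\Delta$ marks its difference from the value at $(w,z)$. All weight matrices and output vectors have norm at most $M+2$, and all gates lie in $[0,1]$. So every vector in \eqref{eq:passes} has norm at most $C$ at both points, which proves the first claim. Since $\sigma$ is $1$-Lipschitz, induction along the forward pass gives
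\[
\norm{\Delta h_\ell},\ \norm{\Delta g_\ell},\ \norm{\Delta p_\ell}\le C\rho .
\]

If the $i$th gate of block $\ell$ changes, then $|g_{\ell,i}|\le|\Delta g_{\ell,i}|$, whatever value is used for $\sigma'(0)$. In that case $|g_{\ell,i}|\le\eta$ or $|\Delta g_{\ell,i}|>\eta$. By (b), the number of changed gates is at most
\[
Mm\rho^{2/3}+\norm{\Delta g_\ell}^2/\eta^2\le Cm\rho^{2/3}.
\]
By (c), it follows that $\norm{(\Delta D_\ell)V_\ell^\top b_\ell}\le C\varepsilon_0$. Now
\begin{align*}
\Delta q_\ell&=(\Delta D_\ell)V_\ell^\top b_\ell+\tilde D_\ell(\Delta V_\ell)^\top b_\ell+\tilde D_\ell\tilde V_\ell^\top\Delta b_\ell,\\
\Delta b_{\ell-1}&=\Delta b_\ell+c(\Delta W_\ell)^\top q_\ell+c\tilde W_\ell^\top\Delta q_\ell ,
\end{align*}
so both have norm at most $C(\varepsilon_0+\norm{\Delta b_\ell})$. Starting from $\norm{\Delta b_L}\le2\rho$, backward induction gives $\norm{\Delta q_\ell},\norm{\Delta b_\ell}\le C\varepsilon_0$. Each block of $\Phi$ is thus an outer product of two bounded vectors that move by at most $C\varepsilon_0$.
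\end{proof}

\subsection{Uniform Convergence on a Ball of Weights}

\begin{proposition}\label{prop:ball}
Let $m\ge C$ and $\rho\in[m^{-1/2},1]$. With probability at least $1-Cm^de^{-m\rho^2/2}$ over $w\sim\cN(0,I/m)$,
\[
\sup_{\norm{\tilde w-w}\le\rho}\ \sup_{x,x'\in\cX}|K_{\tilde w}(x,x')-r(x,x')|\le C\rho^{1/3}\sqrt{\log m}.
\]
\end{proposition}

\begin{proof}
Take a $\rho$-net in $\cX$ with at most $C\rho^{-d}\le Cm^{d/2}$ points. By Lemma~\ref{lem:init}, (F3) and a union bound, with the stated probability we have $\dist(w,G(z,z'))<\rho$ for every pair $z,z'$ of net points.

On this event, let $\tilde w,x,x'$ be given. Choose net points $z,z'$ within $\rho$ of $x,x'$, and then $w^*\in G(z,z')$ within $\rho$ of $w$. The point $w^*$ may depend on the pair. Since $\norm{\tilde w-w^*}\le2\rho$, Lemma~\ref{lem:stable} applies with center $w^*$ at both inputs. Together with (d) and the H\"older continuity of $r$, it gives
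\begin{align*}
|K_{\tilde w}(x,x')-r(x,x')|
&\le|K_{\tilde w}(x,x')-K_{w^*}(z,z')|+|K_{w^*}(z,z')-r(z,z')|+|r(z,z')-r(x,x')|\\
&\le C\varepsilon_0+Mm^{-1/4}+C\rho^{1/2}.
\end{align*}
Finally, $m^{-1/4}\le\rho^{1/2}\le\varepsilon_0$.
\end{proof}

\subsection{Lazy Regime and Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C\ge2$ as in Proposition~\ref{prop:ball}. The first condition in \eqref{eq:conditions} ensures that $\rho\ge m^{-1/2}$ and that the event of the proposition has probability at least $1-\delta$. We work on this event.

Let $t_1=\inf\{t:\norm{\theta_t-\theta_0}\ge\rho\sqrt m\}$. For $t<t_1$, the normalized weights of both copies are within $\rho$ of $w$, so $|r^m_t-r|\le\varepsilon$ on $\cX^2$. The matrix $\Gamma_t=r^m_t(X,X)$ then satisfies $\norm{\Gamma_t-\Gamma}\le n\varepsilon\le\lambda_0/2$, and hence $\Gamma_t\succeq(\lambda_0/2)I$. We have $\dot e_t=-\Gamma_te_t/n$ and $\norm{\dot\theta_t}^2=e_t^\top\Gamma_te_t/n^2$. So for almost every $t<t_1$ with $e_t\ne0$,
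\begin{equation}\label{eq:length}
-\frac d{dt}\norm{e_t}=\frac{e_t^\top\Gamma_te_t}{n\norm{e_t}}\ge\sqrt{\lambda_0/2}\;\norm{\dot\theta_t}.
\end{equation}
Almost everywhere on $\{e_t=0\}$, both $\frac d{dt}\norm{e_t}$ and $\dot\theta_t$ vanish. Integrating from $e_0=-y$ gives
\[
\norm{\theta_t-\theta_0}\le\sqrt{2/\lambda_0}\,\norm y<\rho\sqrt m\qquad(t<t_1).
\]
By continuity $t_1=\infty$, which proves the first assertion.

For the second, take $\rho=m^{-1/4}$. Then $m\rho^2=\sqrt m$ and $\varepsilon=Cm^{-1/12}\sqrt{\log m}=O(m^{-1/13})$. So \eqref{eq:width} implies \eqref{eq:conditions} when $C'$ is large enough.
\end{proof}

\begin{remark}
Mirroring was used only to get $e_0=-y$. For a single copy, $f(x_i)$ is initially $\cN(0,\norm{h_L}^2)$ given the hidden weights, and $\norm{h_L}\le C$ on the event above. The theorem therefore holds for the unmirrored network as well, with probability $1-2\delta$ and with $\norm y+C\sqrt{n\log(2n/\delta)}$ in place of $\norm y$.
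\end{remark}

\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

All constants in this appendix are absolute.

\subsection{The Recursion on the Sphere}

Put $a=\alpha^2/(\pi(1+\alpha^2))<1/\pi$, so that $\Lambda=\pi aL$. Write $u_\ell=\cos\varphi_\ell$, and let $\chi_\ell=2\sin(\varphi_\ell/2)=\sqrt{2(1-u_\ell)}$ be the corresponding chord. On the sphere, $\norm{\bar x}^2=2$ and $\chi_0=\norm{x-x'}/\sqrt2\le\sqrt2$. In terms of $S_\ell=\ell\,\bar r^{(\ell)}$, with $S_0=0$, the recursion \eqref{eq:rntk} becomes
\begin{equation}\label{eq:S}
S_{\ell+1}=(1-a\varphi_\ell)S_\ell+\omega(\varphi_\ell),\qquad
\omega(\varphi)=\frac{\psi(\cos\varphi)}2=\Big(1-\frac\varphi\pi\Big)\cos\varphi+\frac{\sin\varphi}{2\pi}.
\end{equation}
The function $\omega$ is smooth, $\omega(0)=1$, and $0\le\omega\le1$ on $[0,\pi/2]$. If $x=x'$, every $\varphi_\ell$ is zero and $S_L=L$. Assume from now on that $x\ne x'$.

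Since $\kappa_1(u)-u=\frac1\pi\int_u^1\arccos\tau\,d\tau$, the substitution $\tau=1-s^2/2$ gives
\[
\chi_{\ell+1}^2=(1-\xi_\ell)\chi_\ell^2,\qquad
\xi_\ell=\frac{2a}{\chi_\ell^2}\int_0^{\chi_\ell}s\cdot2\arcsin(s/2)\,ds .
\]
For $0\le s\le\sqrt2$ we have $s\le2\arcsin(s/2)\le\min\{s+Cs^2,\pi/2\}$. By induction, $0<\chi_\ell\le\sqrt2$ and
\begin{equation}\label{eq:xi}
\tfrac23a\chi_\ell\le\xi_\ell\le\tfrac23a\chi_\ell(1+C\chi_\ell),\qquad\xi_\ell\le\pi a/2\le\tfrac12 .
\end{equation}

\subsection{The Limit as $\Lambda\to\infty$}

As in \citet{terjek2025a}, we compare the kernel with a reciprocal chord. Let $T_\ell=3/(a\chi_\ell)$, so that $T_{\ell+1}=T_\ell(1-\xi_\ell)^{-1/2}$. On $[0,1/2]$ we have $1+\xi/2\le(1-\xi)^{-1/2}\le1+\xi/2+\xi^2$. Hence \eqref{eq:xi} gives
\[
1\le T_{\ell+1}-T_\ell\le1+C\chi_\ell .
\]
The lower bound yields $T_\ell\ge a^{-1}+\ell$, that is, $\chi_\ell\le3/(1+a\ell)$. Summing the upper bound then yields
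\begin{equation}\label{eq:T}
0\le T_L-L\le T_0+\frac Ca\big(1+\log(1+\Lambda)\big).
\end{equation}
Now let $Y_\ell=S_\ell-T_\ell/4$. By \eqref{eq:S},
\[
Y_{\ell+1}-(1-a\varphi_\ell)Y_\ell
=\omega(\varphi_\ell)-\frac{3\varphi_\ell}{4\chi_\ell}-\frac{T_{\ell+1}-T_\ell}4
=1-\frac34-\frac14+O(\varphi_\ell).
\]
Thus $|Y_{\ell+1}|\le(1-a\varphi_\ell)|Y_\ell|+a\varphi_\ell\cdot C/a$. The right side is a convex combination, so $|Y_L|\le\max\{T_0/4,C/a\}$. Combining this with \eqref{eq:T} and $\chi_0\le\sqrt2$, we get
\[
|S_L-L/4|\le\frac Ca\big(\chi_0^{-1}+\log(1+\Lambda)\big).
\]
Dividing by $L$ proves \eqref{eq:slow}.

\subsection{The Limit as $\Lambda\to0$}

By \eqref{eq:xi}, $0\le\chi_\ell-\chi_{\ell+1}\le Ca$, and therefore $|\varphi_\ell-\varphi_0|\le Ca\ell$. From \eqref{eq:S} we get $0\le S_\ell\le\ell$, and then $|S_{\ell+1}-S_\ell-\omega(\varphi_0)|\le Ca\ell$. Sum over $\ell<L$ and divide by $L$. Since $\omega(\varphi_0)=\bar r^{(1)}(x,x')$, this proves \eqref{eq:fast}. \qed

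\section{Proofs of the Corollaries}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:risk}}

Work on the event of Theorem~\ref{thm:main}, with $\varepsilon=Cm^{-1/12}\sqrt{\log m}$. The identity in \eqref{eq:length} gives $\norm{e_t}\le e^{-\lambda_0t/(2n)}\norm y$, so $\int_0^\infty\norm{e_t}\,dt\le2n\norm y/\lambda_0$. Let $\hat e_t=\hat f_t(X)-y$. Variation of constants gives
\[
e_t-\hat e_t=-\frac1n\int_0^te^{-(t-s)\Gamma/n}(\Gamma_s-\Gamma)e_s\,ds,
\qquad\text{so}\qquad
\int_0^\infty\norm{e_t-\hat e_t}\,dt\le\frac{n\varepsilon}{\lambda_0}\int_0^\infty\norm{e_t}\,dt .
\]
Subtracting the equations for $F_t$ and $\hat f_t$, we obtain for all $t$ and $x$
\[
|F_t(x)-\hat f_t(x)|\le\frac1{\sqrt n}\int_0^\infty\big(\varepsilon\norm{e_s}+\norm r_\infty\norm{e_s-\hat e_s}\big)\,ds
\le\frac{2\sqrt n\,\norm y}{\lambda_0}\Big(1+\frac{n\norm r_\infty}{\lambda_0}\Big)\varepsilon=:\varepsilon_1 .
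\]
Also, $\norm{\hat f_t}_\infty\le\sqrt n\,\norm r_\infty\norm y/\lambda_0$ by \eqref{eq:regressor}. The two risks differ by at most $\varepsilon_1(\varepsilon_1+2\norm{\hat f_t}_\infty+2\norm{f_*}_\infty)$. Since $\varepsilon=O(m^{-1/13})$, a polynomial width makes this at most $\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:slow}}

The Gram matrix is $(3I+\mathbf 1\mathbf 1^\top)/4$, and $\mathbf 1$ is an eigenvector with eigenvalue $(n+3)/4$. By \eqref{eq:regressor}, outside the training set the predictor equals the constant
\[
\frac n{n+3}\big(1-e^{-t(n+3)/(4n)}\big)\bar y ,
\]
whose absolute value is at most $|\bar y|$. The training set is $\mu$-null, so both bounds follow. Finally, $\bar y$ converges almost surely as $n\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:fast}}

We use two published results about a continuous positive semidefinite kernel $\kappa(x^\top x')$ on $\mathbb S^{d-1}$. Let $\mu_k$ be its eigenvalue on spherical harmonics of degree $k$.
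\begin{itemize}
\item \citet[Theorem 1]{bietti2021}. Suppose that $\kappa$ is smooth on $(-1,1)$ and that $\kappa(\pm(1-\tau))=P_\pm(\tau)+c_\pm\tau^\nu+o(\tau^\nu)$ as $\tau\downarrow0$, with polynomials $P_\pm$ and a noninteger $\nu>0$. Suppose also that the derivatives of $\kappa$ have the differentiated expansions. If $|c_+|\ne|c_-|$, then $\mu_k\asymp k^{-d-2\nu+1}$.
\item \citet[Theorem 1 and Section 4.4]{zhang2024}. Suppose that $\mu_k\asymp k^{-(d-1)\beta}$ with $\beta>1$, and that the data follow the model of Section~\ref{sec:scaling} with a source condition of order $s>0$. For each $\delta$ and all large $n$, kernel gradient flow at time $n^{\beta/(s\beta+1)}$ has excess risk at most $Cn^{-s\beta/(s\beta+1)}\log^2(6/\delta)$ with probability at least $1-\delta$. The constant $C$ is independent of $n$ and $\delta$.
\end{itemize}

For $\bar r^{(1)}$, the function $\kappa(u)=\frac12\psi(\frac{1+u}2)$ is analytic on $[-1,1)$. Moreover, $\kappa(1-\tau)=\omega(2\arcsin(\sqrt\tau/2))$ is analytic in $\sqrt\tau$ near zero and equals $1-\sqrt\tau/(2\pi)+O(\tau)$. The first result applies with $\nu=1/2$, $c_+=-1/(2\pi)$ and $c_-=0$, and gives $\mu_k\asymp k^{-d}$. The second then applies with $\beta=d/(d-1)$. It gives the claimed bound for the $\bar r^{(1)}$-regressor at time $t_n=n^{d/((s+1)d-1)}$.

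Fix such an $n$. The regressor \eqref{eq:regressor} for $r^{(L)}$ at time $t_*$ equals the one for $\bar r^{(L)}$ at time $t_n$. For fixed data and time, \eqref{eq:regressor} is continuous in the kernel with respect to the supremum norm. Since $\Lambda\to0$, \eqref{eq:fast} shows that $\cE(\hat f_{t_*})$ converges almost surely, as $L\to\infty$, to the risk of the $\bar r^{(1)}$-regressor.

For fixed $L$, apply Corollary~\ref{cor:risk} conditionally on the data. It gives $\cE(F_{t_*})-\cE(\hat f_{t_*})\to0$ in probability as $m\to\infty$. Allowing failure probability $\delta/3$ in each of the three steps and enlarging $C$ completes the proof. \qed

\end{document}
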